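# Optimal sample sizes for recovering context labels from well-conditioned Gaussian or nonparanormal graphical models with sparse differences

Claude

*Autonomous unpublished manuscript*

**Abstract** Joint estimators of multiple graphical models usually must be told which context produced each sample. We determine how many samples per context are needed to recover these labels exactly from aggregated data. The $K$ precision matrices have dimension $p$, eigenvalues bounded above and below, and an arbitrary, possibly dense, shared part. Any two individual parts have a sparse difference with at least $s$ entries of fixed strength, where $s$ lies between a polylogarithmic floor and $p$. For large $K$ and contexts of nearly equal size, the answer has order $\log(p\log K/s)$. When $s$ is proportional to $p$, this is $\log\log K$, although learning the edges takes order $\log p$ samples. Our method, FLAG (Fingerprinting Latent contexts in AGgregated data), needs neither an initial estimate nor the value of $K$. It allows arbitrary means and, for nonparanormal data, unknown context-specific margins. It runs in polynomial time when $K$ is fixed and the contexts are balanced. For graphs that are perfect matchings with a known common weight, we also find the leading constant of the threshold. A low-degree lower bound gives evidence that rare contexts require superpolynomial time.

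**Keywords** Graphical model · Multi-task learning · Clustering · Minimax threshold

## List of symbols

| | |
|---|---|
| $p$, $K$, $N$ | Numbers of features, contexts and samples |
| $n_k$, $n_{\min}$ | Size of context $k$, and the smallest such size |
| $\Sigma^{(k)}$, $\Omega^{(k)}$ | Covariance and precision matrix of context $k$ |
| $\Omega_S$, $\Omega_I^{(k)}$ | Shared and individual parts |
| $\Lambda$ | Eigenvalue bound in (C1) |
| $s$, $\kappa$ | Number and strength of differences in (C2) |
| $m$, $\gamma$, $t$, $R$ | Parameters of FLAG in Eq. (2) |

## 1 Introduction

Gene networks vary across cell types, and brain networks vary across subjects. Wang, Singh and Qi (2017) describe such variation by the decomposition

$$\Omega^{(k)}=\Omega_S+\Omega_I^{(k)},\qquad k=1,\dots,K, \tag{1}$$

and estimate both parts with their method SIMULE. One motive for isolating the individual parts is that they may act as fingerprints of the contexts. SIMULE, however, starts from data that are already sorted by context. Cell states and disease subtypes are often unknown in advance.

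This paper asks how much data the fingerprints need in order to do the sorting. We observe $N$ independent samples in $\mathbb R^p$ without labels, and must partition them by context with no mistakes. The contexts may have identical univariate distributions, so that only their networks distinguish them.

It is natural to expect that the networks must be learned first, or together with the labels. That would take order $\log p$ samples per context, since this many are needed even when the labels are given. We show that the labels can be much cheaper. The results below assume bounded eigenvalues and sparse pairwise differences with at least $s$ entries of strength $\kappa$, where $s\le p$ exceeds a power of $\kappa^{-1}\log(pN)$.

- *Optimal sample size* Order $\kappa^{-2}\log\big(p\log N/(s\kappa)\big)$ samples per context suffice (Theorem 1). For large $K$, order $\kappa^{-2}\log(p\log K/s)$ are necessary (Theorem 3). For fixed $\kappa$, nearly equal context sizes and $s\asymp p$, both bounds are $\log\log K$.
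- *Unknown margins* The upper bound also holds for nonparanormal data in which each context has its own transformations (Theorem 2).
- *A sharp transition* Suppose the graphs are perfect matchings with known correlation $\rho$, any two share at most half their edges, and $\log K=p^{o(1)}$. The transition is then at $\log\log K/\log\frac1{1-\rho^2}$ samples per context. At this size, only a vanishing fraction of the edges can be recovered (Theorem 4).
- *Joint estimation without labels* Under our conditions, any estimator designed for labeled data keeps its guarantee when the labels are removed (Corollary 1).
- *Computation* With $m$ denoting the order of the sample size above, FLAG takes time at most $N^{O(m)}p^2$. For fixed $\kappa$, polynomials of degree up to a small multiple of $m\log N$ cannot detect a rare context (Theorem 5).

The paper is theoretical, and its constants are not tuned for practical use.

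## 2 Method: FLAG

For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, $\|\cdot\|_2$ is the spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Vector norms are Euclidean. An *entry* of a symmetric matrix is an unordered pair $\{i,j\}$, with $i=j$ allowed. A *matching* is a set of pairwise disjoint entries. The matrix $A_H$ agrees with $A$ on the set $H$ of entries and is zero elsewhere. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Lambda$.

### 2.1 Background: scoring a sample with a noisy graph

Suppose we have about $m$ samples from each of two contexts, and we threshold the difference of their sample covariances. About $s$ true entries survive, together with about $p^2e^{-c\kappa^2m}$ false ones. For small $m$, almost every selected entry is false.

Now evaluate a quadratic form on the selected entries at a fresh sample. The true entries contribute a signal of order $s$. The false entries contribute noise of order $pe^{-c\kappa^2m/2}$, the square root of their number. The signal-to-noise ratio therefore grows exponentially in $m$. To label $N$ samples, it only has to exceed a power of $\log N$. This is the source of the double logarithm.

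Without labels, we cannot choose the two training groups. FLAG tries many groups. It never has to decide which ones are good, because a score built from any other samples treats two fresh samples from the same context alike.

### 2.2 FLAG: testing whether two samples share a context

The inputs are $\Lambda,s,\kappa$ and a number $w$ with $1/N\le w\le n_{\min}/N$. The choice $w=1/N$ is always valid. For constants $c_0,C_1,B$ that depend only on $\Lambda$, set

$$L=\frac{p\log N}{s\kappa},\quad m=\lceil C_1\kappa^{-2}\log L\rceil,\quad \gamma=c_0\kappa,\quad t=100\,m\log N,\quad R=\big\lceil 20(6/w)^{4m+7}\log N\big\rceil. \tag{2}$$

A *trial* for two samples $\mathbf x,\mathbf y$ is an ordered list of $4m+7$ distinct other samples,

$$\mathbf x_0;\qquad \mathbf a_0,\dots,\mathbf a_{2m+2};\qquad \mathbf b_0,\dots,\mathbf b_{2m+2}.$$

The reference sample $\mathbf x_0$ is used only in Sect. 3. For $r=1,\dots,m+1$, let

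$$D_r=\tfrac12(\mathbf a_{2r-1}-\mathbf a_{2r})(\mathbf a_{2r-1}-\mathbf a_{2r})^T-\tfrac12(\mathbf b_{2r-1}-\mathbf b_{2r})(\mathbf b_{2r-1}-\mathbf b_{2r})^T.$$

**Algorithm 1** (FLAG). For each pair $\mathbf x,\mathbf y$, draw $R$ trials independently and uniformly. In each trial:

1. Compute $\widehat\Gamma=m^{-1}\sum_{r=1}^mD_r$ and $E=\{e:|\widehat\Gamma_e|\ge\gamma/2\}$. Greedily choose a maximal matching $E'\subseteq E$.
2. For each $H\in\{E,E'\}$ with $(D_{m+1})_H\ne0$, compute
$$Q=\frac{(D_{m+1})_H}{\|(D_{m+1})_H\|_F},\qquad \mathbf v=Q(\mathbf x+\mathbf y-\mathbf a_0-\mathbf b_0).$$
3. *Split* the pair if, for either $H$,
$$\|Q(\mathbf x-\mathbf y)\|>B\sqrt t\qquad\text{or}\qquad |(\mathbf x-\mathbf y)^T\mathbf v|>B(\sqrt t\,\|\mathbf v\|+t). \tag{3}$$

Join all pairs that are never split, and return the connected components.

### 2.3 Computation

FLAG uses $O(N^2Rmp^2)$ arithmetic operations, and the trials can run in parallel. We always have $R=N^{O(m)}$. For balanced contexts we may take $w\asymp1/K$, which gives $R=K^{O(m)}\log N$. The time is then polynomial in $p$ and $N$ for fixed $K,\kappa,\Lambda$. If $s\asymp p$ and only $\kappa,\Lambda$ are fixed, balanced contexts need $R=(\log N)^{O(\log K)}$ trials.

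## 3 Method variation: nonparanormal FLAG (NFLAG)

### 3.1 Background: nonparanormal contexts

In the nonparanormal model (Liu et al. 2009), a sample from context $k$ has coordinates $x_j=g_j^{(k)}(z_j)$. Here $\mathbf z\sim\mathcal N(0,\Sigma^{(k)})$, the matrix $\Sigma^{(k)}$ has unit diagonal, and the unknown functions $g_j^{(k)}$ are strictly increasing. Equation (1) refers to the inverse of this latent correlation matrix.

### 3.2 NFLAG: comparison with one reference sample

Ranks within a context cannot be computed without labels. NFLAG instead begins each trial by replacing every sample $\mathbf u$ involved, including $\mathbf x$ and $\mathbf y$, with the binary vector

$$\big(\mathbb 1\{u_j>x_{0j}\}\big)_{j\le p}. \tag{4}$$

It then performs the three steps of Algorithm 1.

## 4 Related work

### 4.1 Joint estimation with and without labels

The joint graphical lasso (Danaher et al. 2014) and SIMULE take the labels as given. Gao et al. (2016) fit penalized mixtures, and Saegusa and Shojaie (2016) cluster before estimating. The closest theory for unlabeled Gaussian graphical models that we know is that of Hao et al. (2018). Table 1 summarizes it together with other guarantees for mixtures. These studies also cover matters that we do not, including outliers and dense differences.

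**Table 1** Guarantees for unlabeled data

| Study | Model | Main requirements |
|---|---|---|
| Hao et al. (2018) | Mixtures of sparse Gaussian graphical models | A start near the truth; the Frobenius bound is small only if $N\gg K^3p\log p$ |
| Anandkumar et al. (2012) | Mixtures of discrete graphical models | Sparse separators in the union graph; rank conditions |
| Bakshi et al. (2020) | General separated Gaussian mixtures | $N$ at least polynomial in $p$ |
| This paper | Eq. (1), Gaussian or nonparanormal | (C1)–(C3); $n_{\min}\gtrsim\log(p\log N/s)$ for fixed $\kappa$ |

### 4.2 Sparse detection and sparse clustering

Thresholding far below the level needed for support recovery is a standard device in sparse detection. The form of our logarithm has precedents in Collier et al. (2017) and, with small error probabilities, in Liu et al. (2021). For two groups with sparse mean differences, Jin et al. (2017) show that clustering and feature recovery have different boundaries. In our problem the information lies in dependent covariance entries, the shared part is unknown, and $K$ may grow.

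### 4.3 Sources of the techniques

The union bound over scores built from a few samples is a sample compression argument (Littlestone and Warmuth 1986; Ashtiani et al. 2018). The smoothing step in Lemma 2 follows the treatment of Gaussian signs by Barber and Kolar (2018). The cycle expansion in Lemma 5 is familiar from testing correlated databases (Elimelech and Huleihel 2023). We use the low-degree framework as presented by Kunisky et al. (2019).

## 5 Theoretical analysis

### 5.1 Theoretical analysis for basic FLAG

The labels are fixed and unknown, and the samples are independent. Let $\Lambda\ge2$, $0<\kappa\le1/4$ and $s\le p$. We use three conditions.

(C1) *Bounded eigenvalues* Every $\Sigma^{(k)}$ has its eigenvalues in $[1/\Lambda,\Lambda]$.

(C2) *Sparse differences* For $k\ne l$, the matrix $\Delta=\Omega_I^{(k)}-\Omega_I^{(l)}$ satisfies
$$\|\Delta\|_F^2\ge\max\{s\kappa^2,\ \kappa\|\Delta\|_1\}.$$

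(C3) *Enough differences* $s\ge(\kappa^{-1}\log(pN))^{C_0}$, for a constant $C_0$ that depends only on $\Lambda$.

By the Cauchy–Schwarz inequality, (C2) holds if $\Delta$ has at least $s$ nonzero elements and their root mean square is at least $\kappa$. The shared part is restricted only through (C1).

**Lemma 1** *Under (C1) and (C2), for $k\ne l$ there is a matching of at least $s\kappa^2/(16\Lambda^6)$ entries on which $|\Sigma^{(k)}_e-\Sigma^{(l)}_e|\ge\gamma_0:=\kappa/(2\Lambda^2)$.*

Call a random vector *admissible* if it has the form $\mu+\mathbf z$ or $(\mathbb 1\{z_j>\tau_j\})_j$. Here $\mathbf z$ is a centered Gaussian vector whose covariance satisfies (C1), and $\tau_j\in[-\infty,\infty]$. Stacking independent admissible vectors of the same kind gives an admissible vector.

**Lemma 2** *Let $\xi$ be an admissible vector of any dimension, minus its mean. For a fixed vector $\mathbf h$, a fixed matrix $W$ and $u\ge1$, each of the following holds with probability at least $1-e^{-u}$:*

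$$|\mathbf h^T\xi|\le C\sqrt u\,\|\mathbf h\|,\qquad \|W\xi\|\le C\sqrt u\,\|W\|_F,$$
$$|\xi^TW\xi-\mathbb E\,\xi^TW\xi|\le C\big(\sqrt u\,\|W\|_F+u\|W\|_2\big).$$

The next two lemmas concern one trial applied to admissible vectors. The trial is *pure* if $\mathbf x_0$ and all the $\mathbf a_r$ come from the context of $\mathbf x$, and all the $\mathbf b_r$ come from the context of $\mathbf y$.

**Lemma 3** *If $\mathbf x$ and $\mathbf y$ share a context, any fixed trial splits them with probability at most $8e^{-t}$.*

**Lemma 4** *Assume (C3), and put $\Gamma=\operatorname{Cov}(\mathbf x)-\operatorname{Cov}(\mathbf y)$. Suppose that $|\Gamma_e|\ge\gamma$ on a matching of at least $\nu:=c_0\kappa^3s$ entries. Then a pure trial splits the pair with probability at least $1-8e^{-t}$.*

**Theorem 1** *Suppose the contexts are Gaussian with arbitrary means, (C1)–(C3) hold, and $n_{\min}\ge2m+5$, where*

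$$m=\Big\lceil \frac{C_1}{\kappa^2}\log\frac{p\log N}{s\kappa}\Big\rceil.$$

*Then FLAG returns the true partition with probability at least $1-N^{-10}$.*

### 5.2 Theoretical analysis for NFLAG

**Theorem 2** *Theorem 1 holds for NFLAG on nonparanormal contexts, with (C1) and (C2) imposed on the latent matrices. The increasing functions $g_j^{(k)}$ are arbitrary.*

**Corollary 1** *Under the conditions of Theorem 1 or 2, any estimator applied to the recovered groups has the same output as on the true groups, with probability at least $1-N^{-10}$.*

*In particular, suppose that the columns of every $\Omega^{(k)}$ have $\ell_1$ norm at most $M$, and that $n_{\min}\ge C\log(pN)$. Apply CLIME to each recovered group, using the sine transform of Kendall's tau in the nonparanormal case. With probability at least $1-2N^{-10}$, up to renaming the contexts,*

$$\|\widehat\Omega^{(k)}-\Omega^{(k)}\|_\infty\le CM^2\sqrt{\log(pN)/n_k}\qquad\text{for all }k.$$

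Condition (C3) implies $L\le p$, so the labels never require more than order $\kappa^{-2}\log p$ samples per context. We do not use the pooled rate stated by Wang et al. (2017). An unrestricted individual entry is observed only in its own context, which is why $n_k$ appears above.

### 5.3 Limits of label recovery

Let $P=\lfloor p/2\rfloor$, and fix two disjoint sets of $P$ features, called the two *sides*. For a matching $\mathcal M$ between the sides, with adjacency matrix $A(\mathcal M)$, the *matching model* is $\mathcal N(0,I+\rho A(\mathcal M))$. Its graph is $\mathcal M$, and its margins are standard normal. Lower bounds for this model therefore cover the nonparanormal case as well.

A *$\theta$-random matching* is obtained from a uniform perfect matching between the sides by keeping each edge independently with probability $\theta$. Let $\mathcal L_n$ be the likelihood ratio of $n$ samples that share one $\theta$-random matching, relative to $n$ standard normal samples. Write $\mathbb E_0$ for expectation under the standard normal law.

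**Lemma 5** *For $0<\rho<1$, we have $\log\mathbb E_0\mathcal L_n^2\le\theta^2(1-\rho^2)^{-n-1}$.*

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $K\ge2$, $C\log K\le s\le p$ and*

$$1\le n\le\frac1{16\kappa^2}\log\frac{p\log K}{s}.$$

*For every method there are $K$ matching models satisfying (C1) and (C2), with $n$ or $n+1$ samples each, on which the method recovers the partition with probability at most $6/\sqrt{\log K}$.*

For fixed $\kappa,\Lambda$, large $K$ and nearly equal context sizes, Theorems 1–3 thus give the threshold $\Theta(\log(p\log K/s))$ throughout the range (C3).

**Theorem 4** *Fix a known $\rho\in(0,1)$ and $\alpha>0$. Let $p$ be even, $K\to\infty$, $\log\log K=o(\log p)$, and*

$$n=\Big\lfloor\alpha\,\frac{\log\log K}{\log(1/(1-\rho^2))}\Big\rfloor.$$

*(a) Consider $K$ matching models with $n$ or $n+1$ samples each. Suppose the matchings are perfect and any two share at most $P/2$ edges. The best worst-case probability of exact label recovery tends to $1$ if $\alpha>1$, and to $0$ if $\alpha<1$.*

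*(b) Suppose a context has a uniformly random perfect matching. Any perfect matching estimated from its $n+1$ labeled samples contains a fraction of the true edges that tends to zero in probability.*

### 5.4 Computational limits

Let $\mathbb P_0$ be the law of $N$ standard normal samples. Under $\mathbb P_1$, a uniformly random set of $n\le N^{1/4}$ samples follows a matching model instead, with $\rho=2\kappa$ and one $(s/p)$-random matching. If (C3) holds and $n\ge2m+5$, FLAG distinguishes these laws, since it finds one context under $\mathbb P_0$ and two under $\mathbb P_1$.

**Theorem 5** *As $N\to\infty$, uniformly over polynomials $f$ of the data with degree at most*

$$\frac{\log N}{32\kappa^2}\,\log\frac{p\log N}{s},$$

*we have $|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}$.*

For fixed $\kappa$, this degree has the same order as the logarithm of FLAG's number of trials. It is of order $\log N\log\log N$ when $s\asymp p$. The theorem is evidence that superpolynomial time is needed when $p$ is polynomial in $N$. It is not a lower bound for all algorithms.

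## 6 Proof of theorems

The constants are chosen in this order: $c_0$ small, then $B$, $C_1$ and $C_0$ large. Generic constants $c,C$ do not depend on $C_1$ or $C_0$.

### 6.1 Lemma 1

*Proof* Put $\Gamma=\Sigma^{(k)}-\Sigma^{(l)}=-\Sigma^{(k)}\Delta\Sigma^{(l)}$ and $H=\{e:|\Gamma_e|\ge\gamma_0\}$. Then

$$\Lambda^{-2}\|\Delta\|_F^2\le\big\|(\Sigma^{(k)})^{1/2}\Delta(\Sigma^{(l)})^{1/2}\big\|_F^2=|\langle\Delta,\Gamma\rangle|\le\gamma_0\|\Delta\|_1+\|\Delta\|_F\|\Gamma_H\|_F.$$

Condition (C2) now gives $\|\Gamma_H\|_F^2\ge s\kappa^2/(4\Lambda^4)$.

Take a maximal matching $\mathcal M\subseteq H$. Its at most $2|\mathcal M|$ indices meet every entry of $H$. Each row of $\Gamma$ has squared norm at most $\Lambda^2$. Hence $\|\Gamma_H\|_F^2\le4|\mathcal M|\Lambda^2$, which proves the claim. □

### 6.2 Lemma 2

*Proof* A random vector has *convex concentration* with constant $\sigma$ if every convex 1-Lipschitz function $f$ of it satisfies $\mathbb P(|f-\mathbb Ef|\ge r)\le2e^{-r^2/\sigma^2}$. Adamczak (2015) proved that a centered vector $\xi$ with this property satisfies

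$$\mathbb P\big(|\xi^TW\xi-\mathbb E\,\xi^TW\xi|\ge r\big)\le2\exp\Big(-c'\min\Big\{\frac{r^2}{\sigma^4\|W\|_F^2},\frac r{\sigma^2\|W\|_2}\Big\}\Big)$$

for an absolute constant $c'$. Convex concentration with $\sigma\le C$ therefore gives the first and third bounds. It also gives $\operatorname{Cov}(\xi)\preceq CI$, so the second bound follows by applying the third to $W^TW$.

Gaussian vectors satisfying (C1) have this property. For $\mathbf u=(\mathbb 1\{z_j>\tau_j\})_j$, write $\mathbf z=\mathbf z'+\Lambda^{-1/2}\mathbf g$, where $\mathbf g$ is standard normal and independent of the Gaussian vector $\mathbf z'$.

Given $\mathbf z'$, the coordinates of $\mathbf u$ are independent and lie in $[0,1]$. Such vectors have convex concentration with an absolute constant (Talagrand 1995). Thus $f(\mathbf u)$ is conditionally sub-Gaussian around $F(\mathbf z')=\mathbb E[f(\mathbf u)\mid\mathbf z']$. Differentiating the Gaussian convolution gives

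$$\|\nabla F\|=\sqrt\Lambda\,\big\|\mathbb E[(f(\mathbf u)-F)\mathbf g\mid\mathbf z']\big\|\le\sqrt{\Lambda\operatorname{Var}(f(\mathbf u)\mid\mathbf z')}\le C.$$

Gaussian concentration for $F(\mathbf z')$ completes the proof. □

### 6.3 Lemma 3

*Proof* Condition on the samples of the trial, which fixes $Q$. Write $\mathbf x=\mu+\xi$, $\mathbf y=\mu+\xi'$ and $\mathbf h=Q(2\mu-\mathbf a_0-\mathbf b_0)$. Since $Q$ is symmetric,

$$\mathbf v=\mathbf h+Q(\xi+\xi'),\qquad (\mathbf x-\mathbf y)^T\mathbf v=(\xi-\xi')^T\mathbf h+(\xi^TQ\xi-\xi'^TQ\xi').$$

The last bracket has mean zero. Recall that $\|Q\|_F=1$, and apply Lemma 2 four times to the stacked vector $(\xi,\xi')$. With probability at least $1-4e^{-t}$,

$$\|Q(\xi\pm\xi')\|\le C\sqrt t,\qquad |(\mathbf x-\mathbf y)^T\mathbf v|\le C\sqrt t\,\|\mathbf h\|+Ct.$$

On this event $\|\mathbf h\|\le\|\mathbf v\|+C\sqrt t$, so both inequalities in (3) fail if $B$ is large. There are two choices of $H$. □

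### 6.4 Lemma 4

*Proof* Put $T=\kappa^{-1}\log(pN)$. Both $L$ and $T$ are at least 4, and Eq. (2) gives

$$t\le CC_1\min\{L,T\}^4. \tag{5}$$

By (C3), we may therefore assume that $s$ exceeds any prescribed constant multiple of any prescribed power of $t/\kappa$. In particular, $\nu\ge8t$.

*Step 1: errors on a matching.* In a pure trial the means cancel in each $D_r$, and $\mathbb ED_r=\Gamma$. Call an entry *bad* if $|\widehat\Gamma_e-\Gamma_e|>\gamma/4$.

Fix a matching $J$ and signs $\sigma_e$. The sum $\sum_{e\in J}\sigma_e\widehat\Gamma_e$ is a quadratic form in the stacked centered samples. Its matrix has Frobenius norm at most $\sqrt{2|J|/m}$. Because $J$ is a matching, its spectral norm is at most $1/m$. Apply Lemma 2 with $u=c\gamma^2m|J|$, and sum over the signs. This gives

$$\mathbb P(\text{all entries of }J\text{ are bad})\le q^{|J|},\qquad q:=2e^{-c\gamma^2m}\le2L^{-c'C_1}, \tag{6}$$

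where $c'>0$ depends only on $\Lambda$.

Let $\mathcal M$ be the matching in the hypothesis. At least half of its entries are bad with probability at most $(2\sqrt q)^{|\mathcal M|}\le e^{-t}$. Outside this event, $E$ contains at least $\nu/2$ entries of $\mathcal M$.

*Step 2: a useful set of entries.* We choose $H\in\{E,E'\}$ according to $s$. Write $S=\|\Gamma_H\|_F$, and let $X$ be the number of bad entries in $H$. An entry of $E$ that is not bad has $|\Gamma_e|\ge\gamma/4$. Therefore

$$|H|\le16S^2/\gamma^2+X. \tag{7}$$

Suppose first that $s\ge p^{2/3}$. Take $H=E$, so that $S^2\ge\gamma^2\nu/2$. In an ordered $r$-tuple of entries, call an entry *fresh* if it is disjoint from all earlier ones. The fresh entries form a matching. There are at most $p^2$ choices for a fresh entry and at most $2rp$ for any other. By (6),

$$\mathbb EX^r\le(p^2q+2rp)^r.$$

Markov's inequality with $r=\lceil t\rceil$ gives, with probability at least $1-e^{-t}$,

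$$\sqrt X\le C(p\sqrt q+\sqrt{tp})\le C(p\sqrt q+\sqrt t\,s^{3/4}).$$

By (5) and (6), $t^2p\sqrt q/(\kappa^5s)\le CC_1^2L^{13-c'C_1/2}$. This is as small as we wish when $C_1$ is large. The ratio $t^{5/2}s^{3/4}/(\kappa^5s)$ is as small as we wish when $C_0$ is large.

Suppose next that $s<p^{2/3}$. Then $L\ge p^{1/3}$, so $p^2q\le e^{-1}$. By (6), with probability at least $1-e^{-t}$ there is no matching of $\lceil t\rceil$ bad entries. Take $H=E'$, so that $X\le t$. A maximal matching is at least half as large as any other matching in $E$, so $|E'|\ge\nu/4$. Hence

$$S^2\ge(\gamma/4)^2(\nu/4-t)\ge\gamma^2\nu/128.$$

In both cases $S^2\ge c\kappa^5s$. For any prescribed constant $C_2$, taking $C_1$ and then $C_0$ large gives

$$S\ge C_2t^2/\gamma,\qquad S^2\ge C_2t^2\sqrt X. \tag{8}$$

*Step 3: the score has a large mean.* Condition on $D_1,\dots,D_m$, and put $D=D_{m+1}$. By Lemma 2, with probability at least $1-e^{-t}$,

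$$\langle D_H,\Gamma\rangle=\langle D,\Gamma_H\rangle\ge S^2-CtS\ge S^2/2.$$

Each entry of $D$ is a difference of products of sub-Gaussian variables, so its $L^{2r}$ norm is at most $Cr$. Minkowski's inequality bounds the $L^r$ norm of $\|D_H\|_F^2$ by $Cr^2|H|$. Thus $\|D_H\|_F\le Ct\sqrt{|H|}$ with probability at least $1-e^{-t}$. Using (7) and (8),

$$\langle Q,\Gamma\rangle\ge\frac{cS^2}{t(S/\gamma+\sqrt X)}\ge cC_2t. \tag{9}$$

*Step 4: the pair is split.* Condition on $Q$. Let $\xi,\xi'$ be the centered versions of $\mathbf x,\mathbf y$, and let $\delta=\mathbb E\mathbf x-\mathbb E\mathbf y$. The vector $\omega=\mathbf x+\mathbf y-\mathbf a_0-\mathbf b_0$ has mean zero, and $\mathbf v=Q\omega$. We have

$$(\mathbf x-\mathbf y)^T\mathbf v=(Q\delta)^T\omega+(\xi-\xi')^TQ\omega.$$

The last term has mean $\langle Q,\Gamma\rangle$. Four applications of Lemma 2 give, with probability at least $1-4e^{-t}$,

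$$\|\mathbf v\|\le C\sqrt t,\qquad \|Q(\xi-\xi')\|\le C\sqrt t,$$
$$(\mathbf x-\mathbf y)^T\mathbf v\ge\langle Q,\Gamma\rangle-Ct-C\sqrt t\,\|Q\delta\|.$$

If the first inequality in (3) fails, then $\|Q\delta\|\le(B+C)\sqrt t$. By (9), the second inequality then holds, provided $C_2$ is large in terms of $B$ and $\Lambda$. We have excluded eight events, each of probability at most $e^{-t}$. □

### 6.5 Theorem 1

*Proof* For small $c_0$, Lemma 1 supplies the matching required by Lemma 4.

For $j\le n$, we have $n(n-1)\cdots(n-j+1)\ge(n/e)^j$. For a pair from different contexts, a random trial is therefore pure with probability at least

$$\Big(\frac{n_{\min}-1}{eN}\Big)^{4m+7}\ge(w/6)^{4m+7}.$$

So the probability that some such pair receives no pure trial is at most $N^{-18}$.

The trials are drawn independently of the data, and $R\le N^{25m}$. By Lemmas 3 and 4, the probability that any pair is decided incorrectly is at most $N^{-18}+8N^2Re^{-t}\le N^{-10}$. □

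### 6.6 Theorem 2 and Corollary 1

*Proof of Theorem 2* Given $\mathbf x_0$, the vectors (4) are independent and admissible. Their thresholds $\tau_j^{(k)}$ depend only on $\mathbf x_0$ and the context. Lemma 3 therefore applies.

It remains to check the hypothesis of Lemma 4 in a pure trial for contexts $k\ne l$. Here $\tau^{(k)}$ is the latent Gaussian vector $\mathbf z$ of $\mathbf x_0$. Let $\mathcal M$ be the matching of Lemma 1. It has no diagonal entries, because both latent matrices have unit diagonal.

Put $\eta^2=\gamma_0/(20\Lambda)$ and $\psi(a)=(1-|a|/\eta)_+$. The function $\sum_{\{i,j\}\in\mathcal M}\psi(z_i)\psi(z_j)$ has mean at least $c\eta^2|\mathcal M|$ and Lipschitz constant at most $\sqrt{2|\mathcal M|}/\eta$. By Gaussian concentration, at least $c\kappa^3s$ entries of $\mathcal M$ satisfy

$$|\tau_i^{(k)}|\le\eta,\qquad|\tau_j^{(k)}|\le\eta, \tag{10}$$

except with probability $e^{-c\kappa^5s}\le e^{-t}$.

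Let $\varphi_r$ be the standard bivariate normal density with correlation $r$. If $z_i,z_j$ have correlation $\varrho$, then

$$\operatorname{Cov}(\mathbb 1\{z_i>a\},\mathbb 1\{z_j>b\})=\int_0^\varrho\varphi_r(a,b)\,dr.$$

By (C1), $|\varrho|\le1-1/\Lambda$. On the range of integration, this gives $e^{-\Lambda(a^2+b^2)/2}\le\varphi_r(a,b)/\varphi_r(0,0)\le1$. The integral is therefore within $\Lambda(a^2+b^2)/8$ of $\arcsin(\varrho)/(2\pi)$.

Take an entry satisfying (10), and let $\Gamma$ be the covariance difference of the binary vectors. If both $|\tau_i^{(l)}|$ and $|\tau_j^{(l)}|$ are at most $2\eta$, then

$$|\Gamma_{ij}|\ge\frac{\gamma_0}{2\pi}-\frac{10\Lambda\eta^2}8\ge\frac{\gamma_0}{20}.$$

Otherwise, say $|\tau_i^{(l)}|>2\eta$. The variance of $\mathbb 1\{z_i>a\}$ is $\frac14-(\Phi(a)-\frac12)^2$, where $\Phi$ is the normal distribution function. Hence $\Gamma_{ii}\ge c\eta^2$. In this case replace $\{i,j\}$ by $\{i,i\}$.

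We obtain a matching of at least $c\kappa^3s$ entries with $|\Gamma_e|\ge c\kappa$. Lemma 4 applies for small $c_0$. The union bound of Sect. 6.5 holds with 9 in place of 8. □

*Proof of Corollary 1* The first statement holds whenever the partition is correct. For the second, Cai et al. (2011, Theorem 6) show that CLIME has entrywise error at most $4M\lambda$ whenever its tuning parameter satisfies $\lambda\ge M\|\widehat\Sigma-\Sigma\|_\infty$.

On the true groups, $\|\widehat\Sigma^{(k)}-\Sigma^{(k)}\|_\infty\le C\sqrt{\log(pN)/n_k}$ for all $k$, with probability at least $1-N^{-10}$. This follows from Bernstein's inequality for sample covariances and from Hoeffding's inequality for Kendall's U-statistic. Take $\lambda$ equal to $M$ times this bound. □

### 6.7 Lemma 5

*Proof* Let $A,A'$ be the adjacency matrices of two independent $\theta$-random matchings, obtained from permutations $\pi,\pi'$. Gaussian integration gives

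$$\mathbb E_0\mathcal L_n^2=\mathbb E\det(I-\rho^2AA')^{-n/2}.$$

The union of the two matchings consists of alternating paths and cycles, where a common edge counts as a cycle of length two. On a path, $AA'$ is nilpotent and the determinant is 1. On a cycle of length $2j$, the determinant is $(1-\rho^{2j})^2$.

Each $j$-cycle of $\pi^{-1}\pi'$ yields such a cycle with probability $\theta^{2j}$, independently of the others. Let $Y_j$ count these $j$-cycles, and put $a_j=\theta^{2j}\{(1-\rho^{2j})^{-n}-1\}$. The cycle counts of a uniform permutation satisfy $\mathbb E\prod_j\binom{Y_j}{r_j}\le\prod_j(j^{r_j}r_j!)^{-1}$. Therefore

$$\mathbb E_0\mathcal L_n^2=\mathbb E\prod_j(1+a_j)^{Y_j}\le\exp\Big(\sum_j a_j/j\Big).$$

The function $x\mapsto(1-x)^{-n}-1$ is convex and vanishes at zero. Thus $a_j\le\theta^2\rho^{2j-2}(1-\rho^2)^{-n}$. Summing over $j$ proves the lemma. □

### 6.8 Theorem 3

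*Proof* Draw $K$ independent $\theta$-random matchings. Give the method $n$ labeled samples from each context, and one more sample whose label $Z$ is uniform. Recovering the partition determines $Z$.

As a reference law, keep the distribution of the labeled samples and make the last sample an independent standard normal vector. By the chain rule, the Kullback–Leibler divergence of the law given $Z=k$ from this reference is

$$\mathbb E_0[\mathcal L_{n+1}\log\mathcal L_{n+1}]-\mathbb E_0[\mathcal L_n\log\mathcal L_n]\le\log\mathbb E_0\mathcal L_{n+1}^2.$$

Lemma 5 and Fano's inequality give

$$\mathbb P(\widehat Z=Z)\le\frac{\theta^2(1-\rho^2)^{-n-2}+\log2}{\log K}. \tag{11}$$

Now take $\theta=s/p$ and $\rho=2\kappa\le1/2$. Then $(1-\rho^2)^{-n}\le e^{8\kappa^2n}\le\sqrt{\log K/\theta}$. The right side of (11) is therefore at most $3/\sqrt{\log K}$.

We check that the models satisfy the conditions with probability at least $1/2$. Their eigenvalues lie in $[1/2,3/2]$, which gives (C1). A matching has fewer than $s/4$ edges with probability at most $e^{-cs}$, for an absolute $c$. Two matchings share at least $j$ edges with probability at most $1/j!$. Since $s\ge C\log K$, with probability at least $1/2$ every symmetric difference has at least $s/8$ edges.

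Consider a symmetric difference with $j\ge s/8$ edges. The matrix $\Delta$ has $2j$ off-diagonal elements of magnitude $\beta=\rho/(1-\rho^2)\ge2\kappa$. It has at most $2j$ nonzero diagonal elements, all of smaller magnitude. Hence

$$\|\Delta\|_F^2\ge2j\beta^2\ge\max\{s\kappa^2,\ 4j\beta\kappa\},\qquad\|\Delta\|_1\le4j\beta.$$

This is (C2). Conditioning on this event at most doubles the average success probability. □

### 6.9 Theorem 4

*Proof* Put $\chi=(1-\rho^2)^{-1}$. In this proof, constants may depend on $\rho$ and $\alpha$.

(a) For $\alpha<1$, use (11) with $\theta=1$. Its right side is $O((\log K)^{\alpha-1})$. The overlap condition fails with probability at most $K^2/\lceil P/2\rceil!\to0$.

For $\alpha>1$, we change the selection rule. Set $m=n-1$ and $t=100m\log N=(\log K)^{1+o(1)}$. Let $V$ be the likelihood ratio of correlation $\rho$ against correlation zero, for $m$ bivariate observations. Then $\mathbb E_0V^2=\chi^m$.

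Under the product law with density $V^2/\chi^m$, the variable $m^{-1}\log V$ converges in probability to a finite constant $\lambda$. Fix a small $\eta>0$, and let $\mathcal T=\{|m^{-1}\log V-\lambda|\le\eta\}$. For large $m$, we have $\chi^m/2\le\mathbb E_0[V^2\mathbb 1_{\mathcal T}]\le\chi^m$.

Let $q_1$ and $q_0$ be the probabilities of $\mathcal T$ under correlations $\rho$ and zero. Then

$$q_1\ge\tfrac12\chi^me^{-m(\lambda+\eta)},\qquad q_0\le\chi^me^{-2m(\lambda-\eta)}.$$

Under correlation zero, $V$ has conditional mean one given either column of observations. The conditional probability of $\mathcal T$ is therefore at most $q_*:=e^{-m(\lambda-\eta)}$, and in particular $q_0\le q_*$. Since $\chi^m=(\log K)^{\alpha+o(1)}$, a small $\eta$ gives

$$q_1^2/q_0\gg t,\qquad q_1/q_*\gg t,\qquad q_1=p^{-o(1)},\qquad t=p^{o(1)}. \tag{12}$$

For a pair $\mathbf x,\mathbf y$, try every set of $m$ other samples. Let $Q$ be the symmetric 0–1 matrix of the entries between the two sides whose observations fall in $\mathcal T$. Split the pair if

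$$|\mathbf x^TQ\mathbf x-\mathbf y^TQ\mathbf y|>B(\sqrt t\,\|Q\|_F+t\|Q\|_2). \tag{13}$$

By Lemma 2, a false split occurs anywhere with probability at most $N^{m+2}e^{-t}\to0$.

Now let $\mathbf x,\mathbf y$ come from contexts $k\ne l$, and take $m$ other samples from context $k$. Their columns form $P$ independent pairs. Changing one pair changes $\langle Q,\Sigma^{(k)}-\Sigma^{(l)}\rangle$ by $O(1)$ and $\|Q\|_F^2$ by $O(P)$. Also, given one column, its entries with the $P-1$ opposite columns other than its partner are selected independently, each with probability at most $q_*$.

The bounded differences inequality therefore gives, with probability at least $1-Cpe^{-cP^{1/3}}$,

$$\langle Q,\Sigma^{(k)}-\Sigma^{(l)}\rangle\ge\rho P(q_1-q_0)-P^{2/3},$$
$$\|Q\|_F^2\le2P^2q_0+CP^{5/3},\qquad\|Q\|_2\le Pq_*+CP^{2/3}.$$

The last bound uses the maximum row sum. By (12), the right side of (13) is $o(Pq_1)$. The conditional mean of $\mathbf x^TQ\mathbf x-\mathbf y^TQ\mathbf y$ is at least $(1-o(1))\rho Pq_1$. Lemma 2 and a union bound over pairs finish part (a).

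(b) The mutual information between the matching and its samples is at most $(n+1)P\log(\chi)/2$. A fixed perfect matching shares at least $j$ edges with a uniform one with probability at most $1/j!$. For fixed $\epsilon>0$, Fano's inequality bounds the probability of finding at least $\epsilon P$ true edges by

$$\frac{(n+1)P\log(\chi)/2+\log2}{\log(\lceil\epsilon P\rceil!)}.$$

This tends to zero because $n=o(\log p)$. □

### 6.10 Theorem 5

*Proof* Put $\theta=s/p$ and $J_0=(16\kappa^2)^{-1}\log(\log N/\theta)$. The degree bound is $D\le\frac12J_0\log N$. Let $\mathcal L=d\mathbb P_1/d\mathbb P_0$, and let the superscript $\le D$ denote projection in $L^2(\mathbb P_0)$ onto polynomials of degree at most $D$. By the Cauchy–Schwarz inequality, it suffices to show that $\|\mathcal L^{\le D}\|^2=1+o(1)$.

For two independent choices of the planted set, only the Hermite coefficients supported on their common samples contribute to the inner product. If $J$ is the size of their intersection, then

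$$\|\mathcal L^{\le D}\|^2=\mathbb E\|\mathcal L_J^{\le D}\|^2,\qquad\mathbb P(J=j)\le(n^2/N)^j\le N^{-j/2}.$$

For $j\ge1$, put $\zeta=\min\{1,J_0/j\}$. Consider the Gaussian noise operator that multiplies Hermite coefficients of degree $r$ by $\zeta^{r/4}$. It replaces $\rho$ by $\sqrt\zeta\,\rho$ in the matching model. Lemma 5 gives

$$\|\mathcal L_j^{\le D}\|^2\le\zeta^{-D/2}\exp\{\theta^2(1-\zeta\rho^2)^{-j-1}\}\le\exp\Big\{\frac{Dj}{2J_0}+2\sqrt{\log N}\Big\}.$$

Consequently,

$$\|\mathcal L^{\le D}\|^2\le1+e^{2\sqrt{\log N}}\sum_{j\ge1}N^{-j/4}=1+o(1).\qquad\square$$

## 7 Conclusions

Sparse individual parts can identify their contexts long before their edges can be estimated. Under (C1)–(C3), with fixed $\kappa,\Lambda$ and many contexts of nearly equal size, exact label recovery takes $\Theta(\log(p\log K/s))$ samples per context. A dense shared part, unknown means and unknown monotone margins do not change this order.

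Three questions remain open. We have not found the smallest admissible $s$ in (C3). When $\kappa\to0$, the upper bound has an extra term $\kappa^{-2}\log(1/\kappa)$ that may be unnecessary. Finally, Theorem 5 concerns a rare context, and the best polynomial-time sample size for many balanced contexts is not determined here.
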